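# CHOOSING THE REGIONS FOR FITTING A MULTIPLE REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

*Key words:* Kernel regression, discretization bias, power diagram, rates of convergence, saturation, optimal quantization.

*AMS subject classifications:* Primary 62G08; Secondary 62G20, 41A40, 52C22.

## ABSTRACT

Let $Y_j=g(x_j)+e_j$ be observed at $n$ points of $[0,1]^p$, with iid errors of mean 0 and finite positive variance, and let the cube be cut into regions $R_j\ni x_j$ without reference to the responses. The estimate of Ahmad and Lin weights $Y_j$ by the integral of a kernel over $R_j$. This paper determines how accurate the estimate can be made by the choice of the regions. Suppose that $g$ ranges over a Hölder ball of order $s$, and that the design is either fixed and evenly spread, or random with a density bounded away from 0 and $\infty$. Convex regions are constructed with which a smooth, boundary-corrected kernel of order $s$ gives mean square error $O(n^{-2s/(2s+p)}+n^{-4/p})$. No design, regions or bandwidths tending to 0 give a smaller order, for any fixed, bounded, compactly supported, centred kernel with nonnegative second moment. The optimal nonparametric rate is therefore attainable if and only if $s(p-4)\le 2p$. For $s=2$ it is attainable in every dimension, although nearest neighbour regions can fail when $p\ge9$. If $s(p-4)>2p$, the best asymptotic constant, over all designs and regions, in bounding the integrated mean square error by $n^{-4/p}\int\|\nabla^2g\|_{\rm op}^2$ is $Z_p^2/4$, where $Z_p$ is Zador's quantization constant.

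## 1. INTRODUCTION.

A simple way to estimate an unknown regression function is to extend each observation over a region around its design point and to smooth the resulting step function with a kernel. For one regressor this method was studied by Gasser and Müller (1979) and Cheng and Lin (1981). Ahmad and Lin (1982) proposed it for $p$ regressors, and the multivariate theory was carried further by Müller (1988) and Müller and Prewitt (1993). When the regions have diameters $O(n^{-1/p})$, the customary bound for the error of passing to a step function is also $O(n^{-1/p})$. For a twice differentiable function this bound is negligible at the optimal bandwidth only if $p\le3$. The same restriction appears in the recent work of Daayeb et al. (2025) on a version with Dirichlet kernels.

The regions, however, are chosen by the statistician. We ask what the best choice achieves, and we find the exact order of the error for every dimension and every degree of smoothness.

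The model is the following. Let $x_1,\dots,x_n$ be distinct points of $Q=[0,1]^p$, and let

$$Y_j=g(x_j)+e_j,\qquad j=1,\dots,n,\tag{1.1}$$

where the $e_j$ are iid, independent of the design, with mean 0 and variance $0<\sigma^2<\infty$. Let $R_1,\dots,R_n$ be a measurable partition of $Q$, which may depend on the design but not on the responses. For a nonrandom bandwidth $a=a_n\to0$, the estimate is

$$g_n(x)=\sum_{j=1}^nY_j\int_{R_j}k_a(x,u)\,du,\tag{1.2}$$

where $k_a(x,u)=a^{-p}k[(x-u)/a]$ for $x\in[a,1-a]^p$.

Fix $s>0$, and let $l$ be the largest integer less than $s$. Write $\|g\|_s$ for the maximum of the supremum norms of the derivatives of $g$ of order at most $l$ and the $(s-l)$-Hölder constants of those of order $l$. We use two conditions on the kernel.

(i) $k$ is bounded and vanishes outside $[-1,1]^p$, with $\int k=1$, $\int zk(z)dz=0$ and $\mu=\int|z|^2k(z)dz\ge0$.

(ii) $k$ is infinitely differentiable, and $\int z^\gamma k(z)dz=0$ for $1\le|\gamma|<s$.

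Condition (i) is assumed throughout. It admits both centred densities and kernels of higher order.

Under (ii) we make a boundary correction of the usual kind. Fix a $C^\infty$ function $\omega$ which is positive on $(-1,1)^p$ and zero elsewhere. At the point $x$, replace $k$ by $k+\omega P_x$, where $P_x$ is the polynomial of degree less than $s$ for which

$$\int_Qk_a(x,u)P(u)\,du=P(x)\quad\text{for all polynomials $P$ of degree less than $s$.}\tag{1.3}$$

For $a\le1/2$ the set $\{z:x-az\in Q\}$ contains an orthant of $[-1,1]^p$. Hence $P_x$ exists and has uniformly bounded coefficients, and $P_x=0$ for $x\in[a,1-a]^p$. In particular $|\partial_u^\gamma k_a(x,u)|\le C_\gamma a^{-p-|\gamma|}$.

Define the displacement $D$ and the distance $d$ to the design by

$$D(u)=x_j-u\quad(u\in R_j),\qquad d(u)=\min_j|x_j-u|.$$

Given the design, the bias of $g_n(x)$ is $B_g(x)=I_{1n}(x)+I_{2n}(x)$, where

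$$I_{1n}(x)=\int_Qk_a(x,u)[g(u+D(u))-g(u)]\,du,\qquad I_{2n}(x)=\int_Qk_a(x,u)g(u)\,du-g(x).\tag{1.4}$$

By (1.3), $I_{2n}=O(a^s)$, so the question concerns $I_{1n}$. Lemma 2 of Ahmad and Lin treats the two terms alike, with a restriction only on the volumes of the regions. This cannot suffice when $p\ge2$. If the regions are slabs orthogonal to the first axis, the design lies on that axis, and $g(u)=u_2$, then $Eg_n\equiv0$. None of their bounds is used below.

A sequence of designs will be called *regular* in either of two cases.

(D1) The design is nonrandom, and there are constants $\alpha,K$ such that, with $h=\alpha n^{-1/p}$, we have $d\le h$ on $Q$ and no closed ball of radius $h$ contains more than $K$ design points.

(D2) The design is an iid sample from a density bounded away from 0 and $\infty$ on $Q$.

Case (D1) includes every design obtained by selecting one point from each member of a partition with diameters $O(n^{-1/p})$ and volumes at least $c/n$. In case (D2) the density need not be continuous.

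The paper is arranged as follows. In Section 2 we construct, for every regular design, convex regions $R_j\ni x_j$ which give mean square error

$$O\big(n^{-2s/(2s+p)}+n^{-4/p}\big)\tag{1.5}$$

under (ii). The first term is the optimal rate of Stone (1982). In Section 3 we prove that no design and no regions improve the order (1.5) over a Hölder ball, and that nearest neighbour regions need not attain it. In Section 4 we find the best constant in the range where the second term dominates.

Throughout, $|\cdot|$ is the Euclidean norm, a prime on a vector denotes transposition, and $\operatorname{Lip}f$ is the Lipschitz constant of $f$ on $Q$. The letters $c,C$ denote positive constants independent of $n$ and $x$, and of $g$ when $\|g\|_s\le1$. The dependence of the design and the regions on $n$ is suppressed.

## 2. PROPERTIES OF $g_n(x)$ WITH BALANCED REGIONS.

We first show that the faces of the nearest neighbour regions can be moved slightly so that $D$ becomes locally orthogonal to polynomials (Theorem 1). This removes the linear term from $I_{1n}$ (Lemma 2) and yields the rate (1.5) (Theorem 2).

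Let $m\ge1$ and $1/b$ be integers. Cut $Q$ into cubes of side $b$, called *blocks*. A *face* is a $(p-1)$-dimensional face of a block. When $p=1$, integration over a face means evaluation at that point.

**LEMMA 1.** *There are a constant $C_1=C_1(p,m)\ge1$ and a linear map $L$ from continuous functions to Lipschitz functions on $Q$ such that*

$$\operatorname{Lip}(Lq)\le C_1b^{-1}\|q\|_\infty,\tag{2.1}$$

*and $q-Lq$ is orthogonal to all polynomials of degree at most $m$ on every block and on every face.*

**PROOF.** If $F$ is a block or a face, let $v_i\in[0,1]$ be its rescaled free coordinates, and put $\omega_F=\prod_iv_i(1-v_i)$ on $F$ and $\omega_F=0$ elsewhere. For a continuous function $q$ there is a unique polynomial $P_F[q]$ on $F$, of degree at most $m$, such that $q-\omega_FP_F[q]$ is orthogonal on $F$ to all such polynomials. It depends linearly on $q$, and its coefficients in the variables $v_i$ are at most $C\|q\|_\infty$.

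For a face $F$ in the hyperplane $u_i=\xi$, extend $\omega_FP_F[q]$ off that hyperplane by multiplying it by $(1-|u_i-\xi|/b)_+$. The extension is continuous and vanishes on all other faces. Let $L_1q$ be the sum of these extensions, and put

$$Lq=L_1q+\sum_S\omega_SP_S[q-L_1q],$$

where $S$ runs over the blocks. The last sum vanishes on every face, so both orthogonality statements hold. On each block at most $2p+1$ terms are nonzero, and each has gradient at most $C\|q\|_\infty/b$. This gives (2.1). ||

**THEOREM 1.** *Suppose that $d\le h$ on $Q$ and that no closed ball of radius $h$ contains more than $K$ design points. Let $b\ge10C_1K^2h$. Then $Q$ has a partition into convex polyhedral regions $R_j\ni x_j$ such that*

$$\int_SP(u)D(u)\,du=0\tag{2.2}$$

*for every block $S$ and every polynomial $P$ of degree at most $m$, and*

$$|D(u)|^2\le d(u)^2+10C_1h^3/b\le2h^2,\qquad u\in Q.\tag{2.3}$$

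**PROOF.** Join two design points if their distance is at most $h/K$, and call the connected components *clusters*. A connected set of $K+1$ points would lie in a ball of radius $h$. Thus every cluster has at most $K$ points and diameter at most $h$. Let $y_j$ be the point of smallest index in the cluster of $x_j$.

For a Lipschitz function $f$ on $Q$ define

$$\psi_f(u)=\min_j\{\tfrac12|u-x_j|^2-f(y_j)\},\qquad q_f=\psi_f+f.\tag{2.4}$$

Adding a constant to $f$ does not change $q_f$. Put $\ell=C_1h^2/b$, so that $\ell\le h/(10K^2)$, and suppose that $\operatorname{Lip}f\le\ell$.

Let $j$ attain the minimum in (2.4), let $r=|u-x_j|$, and let $x_i$ be a design point nearest to $u$. Since $|y_i-y_j|\le r+3h$, we have $r^2\le d(u)^2+2\ell(r+3h)$. This forces $r\le2h$, and therefore

$$r^2\le d(u)^2+10\ell h.\tag{2.5}$$

It follows that

$$q_f(u)=\min_{j:\,|u-x_j|\le2h}\{\tfrac12|u-x_j|^2+f(u)-f(y_j)\}.$$

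For the indices in this minimum, $|u-y_j|\le3h$. Hence, if also $\operatorname{Lip}\tilde f\le\ell$, we have $\|q_f-q_{\tilde f}\|_\infty\le3h\operatorname{Lip}(f-\tilde f)$. Also $q_0=d^2/2\le h^2/2$. By (2.1),

$$\operatorname{Lip}(Lq_f-Lq_{\tilde f})\le\tfrac3{10}\operatorname{Lip}(f-\tilde f),\qquad\operatorname{Lip}(Lq_0)\le\ell/2.$$

Thus $f\mapsto Lq_f$ is a contraction of the closed ball of radius $\ell$ in the Banach space of Lipschitz functions modulo constants. Take its fixed point $f$, with the additive constant chosen so that $f=Lq_f$. Then

$$\psi_f=q_f-Lq_f.\tag{2.6}$$

Let $R_j$ consist of those $u\in Q$ for which $j$ is the smallest minimizing index in (2.4). Each $R_j$ is the intersection of $Q$ with finitely many open or closed half-spaces, and (2.5) gives (2.3).

The function $\psi_f$ is Lipschitz, and $\nabla\psi_f=-D$ almost everywhere. If $\mathbf n$ is the outer normal of the block $S$, then

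$$\int_SPD=\int_S\psi_f\nabla P-\int_{\partial S}\psi_fP\,\mathbf n=0$$

by (2.6) and Lemma 1. This is (2.2).

To show that $x_j\in R_j$, it suffices to prove $f(y_i)-f(y_j)<\delta^2/2$ for $i\ne j$, where $\delta=|x_i-x_j|$. Within a cluster the left side is zero. For points of different clusters $h<K\delta$, and so

$$|f(y_i)-f(y_j)|\le\ell(\delta+2h)\le3K\ell\delta\le\frac{3h\delta}{10K}<\frac{\delta^2}2.\qquad||$$

We call these regions *balanced*. They do not depend on $g$ or on the point of estimation. The function $f$ is the limit of a geometrically convergent iteration, which also shows that the regions depend measurably on the design.

**REMARK.** A partition defined as in (2.4) is a power diagram. Aurenhammer, Hoffmann and Aronov (1998) choose the weights of such a diagram to prescribe the volumes of its cells. Here they are chosen to annihilate moments of the displacement while keeping every point in its own cell. The general idea of arranging a rounding error so that smoothing removes it is known in signal processing as noise shaping; see Daubechies and DeVore (2003).

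Put $t=\min(s,3)$. Let $H$ be the Hessian matrix of $g$ if $s>2$, and let $H=0$ if $s\le2$.

**LEMMA 2.** *Assume (ii) and the conditions of Theorem 1, and let $b\le a\le1/2$. With balanced regions, uniformly for $x\in Q$ and $\|g\|_s\le1$,*

$$I_{1n}(x)=\tfrac12\int_Qk_a(x,u)D(u)'H(u)D(u)\,du+O\big(b^t+(b/a)^m\big).\tag{2.7}$$

**PROOF.** Write $\phi=k_a(x,\cdot)$. We have $\int|\phi|\le C$ and $|D|\le b$, which settles the case $s\le1$. For $s>1$,

$$g(u+D)-g(u)=(\nabla g)'D+\tfrac12D'HD+O(b^t).$$

The blocks which meet the support of $\phi$ have total volume $O(a^p)$. On such a block $S$, Taylor's theorem gives a bounded vector polynomial $G_S$ of degree at most 1, and a polynomial $\phi_S$ of degree at most $m-1$, with

$$|\nabla g-G_S|\le Cb^{t-1},\qquad|\phi-\phi_S|\le Ca^{-p}(b/a)^m.$$

Now write

$$\phi\nabla g=\phi(\nabla g-G_S)+(\phi-\phi_S)G_S+\phi_SG_S.$$

Take the inner product with $D$, integrate over $S$, and sum over these blocks. The first two terms contribute $O(b^t)$ and $O((b/a)^m)$. The third contributes zero by (2.2). ||

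For regular designs we fix an integer $m>2+p/s$ and take

$$a=n^{-1/(2s+p)},\qquad1/b=\lfloor n^{1/p}(\log n)^{-4}\rfloor.\tag{2.8}$$

**THEOREM 2.** *Assume (ii), let the designs be regular, and let $a$ be as in (2.8). For all large $n$ there are convex regions $R_j\ni x_j$ such that*

$$\sup_{\|g\|_s\le1}\ \sup_{x\in Q}E[g_n(x)-g(x)]^2\le C\big(n^{-2s/(2s+p)}+n^{-4/p}\big).\tag{2.9}$$

**PROOF.** Under (D1), Theorem 1 applies for large $n$, and we use balanced regions.

Under (D2), put $h=\alpha(n^{-1}\log n)^{1/p}$, and cut $Q$ into congruent cubes with diameter between $h/2$ and $h$. If $\alpha$ is large, Chernoff's inequality shows that, with probability at least $1-n^{-4}$, each cube contains between 1 and $C\log n$ points. On this event Theorem 1 applies with $K=O(\log n)$, because $K^2h=o(b)$, and we use balanced regions. On the exceptional event we use nearest neighbour regions. Since $|B_g|\le C$ always, that event adds at most $Cn^{-4}$ to $EB_g(x)^2$.

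In both cases (2.3) and (2.8) give a nonrandom sequence $\varepsilon_n\to0$ such that

$$|D|^2\le d^2+\varepsilon_nn^{-2/p}.\tag{2.10}$$

In both cases we also have

$$P[d(u)>r]\le C\exp(-cnr^p),\qquad u\in Q,\ r>0.\tag{2.11}$$

Hence $E|D(u)|^4\le Cn^{-4/p}$, and the integral in (2.7) has second moment at most $Cn^{-4/p}$. The choice of $m$ gives $(b/a)^m=o(n^{-2/p})$. Further, $b^t\le a^s$ if $s\le2$, and $b^t=o(n^{-2/p})$ if $s>2$. Together with $I_{2n}=O(a^s)$, these bounds give

$$EB_g(x)^2\le C(a^{2s}+n^{-4/p}).$$

For the variance, let $V(u)$ be the volume of the region containing $u$. If $u$ and $v$ lie in the same region, then (2.10) gives $|u-v|\le d(u)+d(v)+2n^{-1/p}$ for large $n$. By (2.11),

$$EV(u)\le\int_QP\big[d(u)+d(v)\ge|u-v|-2n^{-1/p}\big]dv\le C/n.$$

The Cauchy–Schwarz inequality now bounds the expected conditional variance:

$$\sigma^2E\sum_j\Big[\int_{R_j}k_a(x,u)du\Big]^2\le\sigma^2\int_Qk_a(x,u)^2EV(u)\,du\le C(na^p)^{-1}.\tag{2.12}$$

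Since $a^{2s}=(na^p)^{-1}=n^{-2s/(2s+p)}$, (2.9) follows. ||

The closest earlier bounds come from the theory of matching estimates. For an iid design with a smooth density, Abadie and Imbens (2006) found an expected bias of order $n^{-2/p}$ when the nearest neighbour step function is integrated against a fixed weight. Viel, Truquet and Yamane (2025) obtained this order in root mean square, for $p\ge2$ and up to the boundary, when the design density and the weight are Lipschitz. Holzmann and Meister (2024) dispensed with smoothness of the density by replacing the step function with local polynomial fits. Theorem 2 retains the step function, needs neither a random design nor a smooth density, and allows the weight to concentrate as $a\to0$. Theorem 4 will show that nearest neighbour regions do not have this property.

## 3. SATURATION OF $g_n(x)$.

We now prove that (2.9) cannot be improved (Theorem 3), and then examine nearest neighbour regions (Theorem 4). Both results need only Condition (i), and the boundary correction plays no part in them.

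The lower bound holds for the wider class of estimates

$$g_n(x)=\sum_{j=1}^nY_j\int_Qk_a(x,u)\pi_j(u)\,du,\qquad\pi_j\ge0,\quad\sum_j\pi_j=1,\tag{3.1}$$

where the $\pi_j$ may depend on the design. Indicators of regions give (1.2). Smoothed linear interpolation, as in Clark (1977), is another example. We keep the notation $B_g$ for the bias given the design.

Following Korovkin (1960), we test the estimate on linear and quadratic functions. Since $k$ may change sign, the estimate itself need not be a positive operator, and the smoothing must first be undone.

**LEMMA 3.** *Let $\rho$ be a $C^\infty$ function with compact support in $(0,1)^p$, and let $N\ge3$ be an integer. For small $a$ there are nonrandom functions $w_0=\rho+O(a)$ and $w_i=u_i\rho+O(a)$, $i=1,\dots,p$, vanishing outside the support of $\rho$, such that*

$$\int w_0B_{|u|^2}-2\sum_{i=1}^p\int w_iB_{u_i}=\int\rho(u)\sum_j\pi_j(u)|x_j-u|^2du+a^2\mu\int\rho+O(a^N).\tag{3.2}$$

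*The remainder is uniform over all designs and all $\pi_j$.*

**PROOF.** Put $\mu_\gamma=\int z^\gamma k(z)dz$ and

$$A=\sum_{2\le|\gamma|<N}a^{|\gamma|}\mu_\gamma\,\partial^\gamma/\gamma!.$$

For $\phi=\rho$ or $\phi=u_i\rho$, define the corresponding $w$ by $w=\sum_{r=0}^{N-1}(-A)^r\phi$. Its derivatives of any fixed order are bounded uniformly for $a\le1$. By Taylor's theorem and (i),

$$\int w(x)k_a(x,u)dx=\int w(u+az)k(z)dz=(1+A)w(u)+O(a^N)=\phi(u)+O(a^N).$$

Write $\bar g=\sum_j\pi_jg(x_j)$. Since $|\bar g|\le\|g\|_\infty$, for each fixed bounded $g$ we obtain

$$\int wB_g=\int\phi\bar g-\int wg+O(a^N).$$

Integration by parts gives $\int wg=\int\phi g$ when $g=u_i$, and $\int wg=\int\phi g-a^2\mu\int\phi$ when $g=|u|^2$. Now (3.2) follows from the identity

$$\Big(\sum_j\pi_j|x_j|^2-|u|^2\Big)-2u'\Big(\sum_j\pi_jx_j-u\Big)=\sum_j\pi_j|x_j-u|^2.\qquad||$$

If $\rho\ge0$, the right side of (3.2) is at least $\int\rho d^2-Ca^N$, whatever the $\pi_j$ may be. Fix a nonempty open set $U\subset(0,1)^p$, and define

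$$r_n^2=\sup_{\|g\|_s\le1}E\int_U[g_n(x)-g(x)]^2dx.$$

**THEOREM 3.** *Assume (i), and let $a_n\to0$. For arbitrary designs, fixed or random, and arbitrary estimates of the form (3.1), we have for all large $n$*

$$r_n^2\ge c\big(a_n^{2s}+n^{-4/p}+n^{-2s/(2s+p)}\big).\tag{3.3}$$

*The constant $c>0$ depends only on $p,s,k,\sigma$ and $U$.*

**PROOF.** Since $B_g$ is linear in $g$, every nonrandom $w$ supported in $U$ satisfies

$$E\Big|\int wB_g\Big|\le\|w\|_2\,\|g\|_s\,r_n.\tag{3.4}$$

Fix a $C^\infty$ function $\rho\ge0$ with compact support in $U$ and $\int\rho=1$. We treat the three terms of (3.3) in turn.

For the first, use the Riemann–Lebesgue lemma to choose $\Lambda\ge1$ with $|\int e^{i\Lambda z_1}k(z)dz|\le1/8$. Put

$$\lambda=\Lambda/a,\qquad g=\lambda^{-s}\cos\lambda u_1,\qquad w=\rho\cos\lambda u_1.$$

Then $\|g\|_s\le2$ and $\int wg=\lambda^{-s}(1/2+o(1))$. On the other hand,

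$$\Big|\int w\,(g+B_g)\Big|\le\lambda^{-s}\int_Q\Big|\int w(u+az)k(z)dz\Big|du\le\lambda^{-s}(1/8+O(a)).$$

Thus $|\int wB_g|\ge\lambda^{-s}/4$ for large $n$, and (3.4) yields

$$r_n\ge ca^s.\tag{3.5}$$

For the second term, take a ball on which $\rho$ is bounded away from zero. If $c$ is small, $n$ balls of radius $cn^{-1/p}$ cover at most half of it. Hence $\int\rho d^2\ge cn^{-2/p}$ for every design. Apply Lemma 3 with $N\ge s$, and take expectations. By (3.4) and (3.5),

$$cn^{-2/p}\le Cr_n+Ca^N\le Cr_n.$$

The third term is the classical lower bound. We include a proof because the design is arbitrary. Put $\beta=n^{-1/(2s+p)}$. Choose $J$ translates $\phi_1,\dots,\phi_J$ of a smooth bump of height $c\beta^s$ and width $\beta$, with $J$ of order $\beta^{-p}$, having disjoint supports in $U$ and satisfying $\|\sum\pm\phi_i\|_s\le1$ for all signs.

Given the design, $g_n=WY$ for a linear map $W:\mathbb R^n\to L^2(U)$. The vectors $v_i=(\phi_i(x_j))_{j\le n}$ are orthogonal, and $\sum|v_i|^2\le Cn\beta^{2s}\le CJ$. So $|v_i|^2\le2C$ on a set $\mathcal I$ of at least $J/2$ indices. The conditional risk, averaged over the signs, equals

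$$\sum_i\|Wv_i-\phi_i\|_2^2+\sigma^2\operatorname{tr}(W^*W).$$

This is at least

$$c\sum_{i\in\mathcal I}\big(\|Wv_i-\phi_i\|_2^2+\|Wv_i\|_2^2\big)\ge\frac c2\sum_{i\in\mathcal I}\|\phi_i\|_2^2,$$

which is of order $\beta^{2s}$. Taking the expectation over the design completes the proof. ||

Theorems 2 and 3 together answer the question of Section 1.

**COROLLARY.** *Assume (i) and (ii), and let the designs be regular. The best order of $r_n^2$ for the estimate (1.2), over all regions and all bandwidths tending to 0, is*

$$n^{-\min\{2s/(2s+p),\ 4/p\}},$$

*and it is attained by convex regions containing their design points. It equals Stone's rate if and only if $s(p-4)\le2p$.*

Thus no order of accuracy is lost if $s\le2$ or $p\le4$. For $s=4$ the last dimension without loss is 8. We next show that the most obvious regions can fall short of this rate.

**THEOREM 4.** *Assume (i), and let $s>1$. There are designs of size $n=M^p$ satisfying (D1) for which, with nearest neighbour regions and any $a_n\to0$,*

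$$r_n^2\ge cn^{-4s/(p(s+1))}\quad\text{for all large }M.$$

*In particular, for $s=2$ and $p\ge9$ these regions miss the rate $n^{-4/(p+4)}$.*

**PROOF.** Put $\lambda=2\pi\lceil M^{2/(s+1)}\rceil$, so that $\lambda\to\infty$ and $\lambda/M\to0$. Let $\theta(v)=c_0(2+\cos v)^{-1/2}$, with $c_0$ chosen so that $\theta$ has mean 1 over a period. Define $\xi_1,\dots,\xi_M$ by

$$\int_0^{\xi_i}\theta(\lambda v)dv=(i-\tfrac12)/M,$$

and take the design $\{\xi_1,\dots,\xi_M\}^p$. It satisfies (D1).

The nearest neighbour regions are boxes, and $D_1(u)=-\partial_1\psi(u_1)$, where $\psi(v)=\frac12\min_i(v-\xi_i)^2=O(M^{-2})$. The mean of $\psi$ over a gap of length $\delta$ between consecutive $\xi_i$ is $\delta^2/24$. For the gap containing $v$, this mean is

$$[2+\cos\lambda v+O(\lambda/M)]/(24c_0^2M^2).$$

Take $g=u_1$ and $w=\rho\sin\lambda u_1$, with $\rho$ as in the preceding proof. On the support of $\rho$ we have $I_{2n}=0$. Integration by parts gives

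$$\int wB_g=\int\psi(u_1)\int\partial_1w(u+az)k(z)dz\,du=\lambda\int\psi(u_1)\rho(u)\cos\lambda u_1\,du+O\big(M^{-2}(1+a\lambda^2)\big).$$

The function $\rho\cos\lambda u_1$ varies by $O(\lambda/M)$ across a gap. We may therefore replace $\psi$ by its gap means, and obtain

$$\int wB_g=\lambda M^{-2}\big[(48c_0^2)^{-1}+o(1)+O(a\lambda)\big].$$

If $a\lambda$ is below a sufficiently small constant, (3.4) gives $r_n\ge c\lambda M^{-2}\ge c\lambda^{-s}$. Otherwise (3.5) gives $r_n\ge c\lambda^{-s}$. Since $\lambda^{-2s}$ is of order $n^{-4s/(p(s+1))}$, the bound follows. Finally, $8/(3p)<4/(p+4)$ exactly when $p>8$. ||

## 4. OPTIMAL CHOICE OF THE DESIGN.

Suppose now that $s(p-4)>2p$, so that in particular $s>2$. Assume (i) and (ii), and take $a=n^{-1/(2s+p)}$. Then $a^{2s}=(na^p)^{-1}=o(n^{-4/p})$, and with balanced regions the leading error comes from $I_{1n}$. We show that minimizing it reduces to the problem of optimal quantization.

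By Zador's theorem (Zador (1982); Graf and Luschgy (2000), Theorem 6.2), the limit

$$Z_p=\lim_{n\to\infty}n^{2/p}\inf_{x_1,\dots,x_n}\int_Qd(u)^2du\tag{4.1}$$

exists and is finite and positive. Call a constant $\kappa$ *attainable* if some sequence of nonrandom designs and regions satisfies

$$\limsup_{n\to\infty}n^{4/p}E\int_Q(g_n-g)^2\le\kappa\int_Q\|H(x)\|_{\rm op}^2dx\quad\text{whenever }\|g\|_s<\infty,\tag{4.2}$$

where $\|H\|_{\rm op}$ is the operator norm of the Hessian of $g$.

**THEOREM 5.** *Under the assumptions of this section, the infimum of the attainable constants is $Z_p^2/4$. The infimum is the same if the regions must be convex and contain their design points, and also if all estimates (3.1) are allowed.*

**PROOF.** Suppose that (4.2) holds for estimates of the form (3.1). Taking $g=u_i$ and $g=|u|^2$ gives

$$\|B_{u_i}\|_2=o(n^{-2/p}),\qquad\limsup n^{2/p}\|B_{|u|^2}\|_2\le2\sqrt\kappa.$$

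Let $Q_\tau$ be the cube of side $\tau<1$ concentric with $Q$. Apply Lemma 3 with $N\ge s$, $0\le\rho\le1$, and $\rho=1$ on $Q_\tau$. Since $a^N=o(n^{-2/p})$ and $\|w_0\|_2\le1+o(1)$, we obtain

$$\limsup n^{2/p}\int_{Q_\tau}d^2\le2\sqrt\kappa.$$

Projecting the design onto $Q_\tau$ does not increase $d$ there. By scaling and (4.1), the left side is at least $\tau^{p+2}Z_p$. Letting $\tau\to1$ gives $\kappa\ge Z_p^2/4$.

For the converse, fix $\varepsilon>0$. Choose $\nu$ distinct points of $(0,1)^p$ for which $\nu^{2/p}\int_Qd^2\le Z_p+\varepsilon$, and let $\Gamma$ be their $\mathbb Z^p$-periodic extension. Let $D^0(v)$ be the vector from $v$ to the nearest point of $\Gamma$, which is unique for almost all $v$. Put $\Sigma(v)=D^0(v)D^0(v)'$. The mean $\bar\Sigma$ of $\Sigma$ over a period is nonnegative definite, and

$$\nu^{2/p}\operatorname{tr}\bar\Sigma\le Z_p+\varepsilon.\tag{4.3}$$

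Given $n$, let $M=\lfloor(n/\nu)^{1/p}\rfloor$. Take the $\nu M^p$ points of $Q\cap M^{-1}\Gamma$, and place the remaining $O(M^{p-1})$ points at new positions in different cubes of the grid of side $1/M$. These designs satisfy (D1). Use the balanced regions of Theorem 2.

By (2.3) and (2.10), $MD(u)=D^0(Mu)$ except possibly in two cases. Either $u$ is within $O(1/M)$ of $\partial Q$ or of an added point, or the squared distances from $Mu$ to its two nearest points of $\Gamma$ differ by $O(\varepsilon_n)$. Both exceptional sets have volume tending to zero, the second by periodicity and because exact ties form a null set. As $MD$ is bounded,

$$M^2D(u)D(u)'-\Sigma(Mu)\to0\quad\text{in }L^2(Q).\tag{4.4}$$

The integral operators with kernels $k_a(x,u)$ are uniformly bounded on $L^2(Q)$, because $|k_a|\le Ca^{-p}$ and $k_a$ vanishes unless $x-u\in[-a,a]^p$. Moreover $aM\to\infty$ and $H$ is continuous. Averaging over periods therefore gives, boundedly and at every interior point $x$,

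$$\int_Qk_a(x,u)\operatorname{tr}[H(u)\Sigma(Mu)]\,du\to\operatorname{tr}[H(x)\bar\Sigma].\tag{4.5}$$

The remainder in (2.7) and the term $I_{2n}$ are both $o(n^{-2/p})$. Thus (4.4) and (4.5) imply

$$n^{2/p}B_g\to\tfrac12\nu^{2/p}\operatorname{tr}(H\bar\Sigma)\quad\text{in }L^2(Q).$$

The variance is $o(n^{-4/p})$ by (2.12), and $|\operatorname{tr}(H\bar\Sigma)|\le\|H\|_{\rm op}\operatorname{tr}\bar\Sigma$. By (4.3), the constant $(Z_p+\varepsilon)^2/4$ is attainable with convex regions containing their design points. ||

For the cubic grid the same proof gives the best constant $(p/12)^2/4$. Zador (1982) showed that $Z_p/p\to1/(2\pi e)$ as $p\to\infty$. The constant of the grid therefore exceeds the optimal one by a factor tending to $(\pi e/6)^2$, or about 2.03.

Replacing the step function by multilinear interpolation makes the error larger still. On a grid of spacing $1/M$, the mean of $\sum_j\pi_j(u)|x_j-u|^2$ over a cell rises from $p/(12M^2)$ to $p/(6M^2)$. By Lemma 3, the constant in (4.2) is then at least four times that of the step function.
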